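# Ordering from a Moving Window: Exact Worst-Case Guarantees for a Newsvendor Who Remembers $N$ Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the repeated newsvendor problem, with linear costs and fully observed demand, when each order may use only the last $N$ demands. The benchmark is a clairvoyant who may change its order after demand shocks. For every $N$, we determine exactly which combinations of cost ratio, charge per shock, and charge per period such a rule can guarantee. The answer is a gambler's ruin probability. With no charge per period, an optimal rule needs no estimate of the demand range. We also solve the data-driven newsvendor problem for stationary demand with finite mean and arbitrary dependence. Relative to the critical fractile solution, the best worst-case ratio of expected mismatch costs is $1/(1-\mu_N)$, where $\mu_N$ is the largest probability of a binomial distribution with $N$ trials and the critical ratio as its parameter. The sample quantile has ratio at least 2 for every $N$.

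Keywords: *Newsvendor Problem; Moving Window; Demand Shocks; Bounded Recall; Competitive Ratio; Dependent Demands.*

## 1 Introduction and Motivation

A firm that stocks a perishable product must order before it sees demand, and it pays for errors in either direction. When the market can change abruptly, old data may mislead. A common response is to keep a moving window of the last $N$ demands and discard everything earlier. A shock then stops influencing orders after $N$ periods.

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) propose an alternative, Weighted Majority Newsvendor Shifting (WMNS), whose weights depend on the whole history. They bound its regret in terms of SSTOPT, a clairvoyant that splits the horizon into $k$ pieces and uses the best fixed order on each. Their bound is a multiple of SSTOPT's regret, plus a charge per piece, plus a charge per period. In simulations they compare WMNS with four traditional rules, three of which use a window of nine demands. No guarantee is given for those rules.

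This raises a question that, to our knowledge, has not been studied. Can a moving window rule have a guarantee of the same form, and what are the best possible constants?

We answer it for every window size and all positive underage and overage costs. We present a window rule, PILE, and show that PILE and its mixtures with one fixed order attain every such guarantee that any window rule can attain. With the prices of O'Neil et al., no salvage value, and a window of nine, PILE guarantees a ratio of 1.33. Their bound for WMNS, as tuned in their experiments, has ratio 5.12 and larger values of both charges.

The result also has a statistical meaning. It gives the exact worst-case value of $N$ consecutive observations when demand is stationary but may be dependent in any way. In that setting the sequence of demands within the window matters. Rules that ignore it, including the sample quantile, do not approach the optimal cost in the worst case as the window grows.

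## 2 Literature Review

Section 2.1 covers ordering from limited data. Section 2.2 covers learning with bounded recall and the tools we borrow.

### 2.1 The Newsvendor Problem with Limited Data

Vairaktarakis (2000) derives the minimax regret order when only the demand range is known. For independent and identically distributed (i.i.d.) demand, Levi, Perakis, and Uichanco (2015) bound the relative regret of the sample quantile. Besbes and Mouchtaki (2023) compute its worst case exactly and find a minimax policy for every sample size. Theirs is the closest statistical result to ours. Besbes, Ma, and Mouchtaki (2023) extend exact analysis to independent samples from differing distributions. We do not assume independence.

For changing demand distributions, An, Li, Moseley, and Ravi (2023) and Chen, Lyu, Yuan, and Zhou (2025) obtain regret rates under limits on the amount of change. The former use a moving average. Lugosi, Markakis, and Neu (2017) treat arbitrary sequences with censored demand, using weights that depend on the whole history.

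### 2.2 Learning with Bounded Recall

Bounded recall is an established topic in repeated games, where periodic sequences are a familiar way to defeat a short memory (Lehrer 1988). Zapechelnyuk (2008) shows that natural learning rules can fail under it, and Lehrer and Solan (2009) give positive results.

The closest work on learning is Schneider and Vodrahalli (2024). They show that the best additive regret per period against a fixed action has order $1/\sqrt N$. They also show that rules treating the window symmetrically have regret bounded away from zero. For the newsvendor, we obtain the exact value for each $N$, a multiplicative guarantee that needs no demand range, and the exact trade-off with shocks.

With unlimited recall, shifting benchmarks are treated by Herbster and Warmuth (1998), and by Blum and Burch (2000), who analyze the two-expert case separately.

We use three known ideas:

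- Splitting real data into binary layers is standard for window filters (Wendt, Coyle, and Gallagher 1986) and quantile scores (Ehm, Gneiting, Jordan, and Krüger 2016).
- Deriving predictions from the expected value of a target under random future outcomes goes back to Cover (1965).
- The recursion in Lemma 2 is the work function of Borodin, Linial, and Saks (1992).

The new step is to write the clairvoyant's cost as a sum of matched pairs of errors, and to use only the pairs that fit in the window as the target. This truncation loses nothing on sequences of period $N+1$, which is why our upper and lower bounds agree.

## 3 Algorithm Description and Theoretical Bounds

Let $r$, $c$, $s$, and $c_u$ be the unit price, cost, salvage value, and stockout penalty. We assume that $b=r-c+c_u$ and $h=c-s$ are positive. The *regret*, or mismatch cost, of ordering $q$ when demand is $d$ is

$$\ell(q,d)=\max\{b(d-q),\,h(q-d)\}.$$

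Demand is observed in full after each period. Throughout, $N\ge1$ and

$$p=\frac{h}{b+h},\qquad \kappa=\frac{bh}{b+h}.$$

The usual critical ratio is $1-p$.

**Definition 1** *A* window rule *of size $N$ chooses the order $q_j$ as a function of $j$ and of $d_{j-N},\dots,d_{j-1}$. Missing initial demands are replaced by a fixed guess $d_0$. The rule may use randomness independent of the demands, in which case its regret is taken in expectation. It has no other record of the past, including its own orders.*

Our bounds involve a fair game in which a gambler wins $b$ with probability $p$ and otherwise loses $h$. Fix a *capacity* $R>0$. Let $G_\tau(y)$ be the probability that capital starting at $y$ falls to zero or below within $\tau$ plays, without first exceeding $R$. Thus $G_\tau(y)=1$ for $y\le0$ and $G_\tau(y)=0$ for $y>R$. For $0<y\le R$, we have $G_0(y)=0$ and

$$G_\tau(y)=p\,G_{\tau-1}(y+b)+(1-p)\,G_{\tau-1}(y-h).\tag{1}$$

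Define

$$\Gamma_N(R)=\frac1b\int_0^b G_N(y)\,dy .$$

This number is positive, because a capital of at most $\min\{b,h,R\}$ can be lost in one play.

The algorithm considers each demand level $z$ separately. If demand exceeds $z$, a firm that did not stock that unit loses $b$. We record this by placing a thickness $b$ of *tickets* on a pile. Otherwise, a firm that did stock the unit loses $h$, and we *redeem* a thickness $h$ from the top of the pile. A redeemed ticket pairs two potential losses. Any plan must suffer one of them or lower its order in between. The algorithm chooses its order to hedge the tickets that may still be redeemed.

**Algorithm PILE**

In each period, relabel the window as $d_1,\dots,d_N$, oldest first.

**Step 1. Form layers.** For each level $z$, let $x_i=1$ if $d_i>z$ and $x_i=0$ otherwise.

**Step 2. Build the pile for each layer.** Start with an empty pile, and measure depth from the top. For $i=1,\dots,N$:

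- if $x_i=1$, add thickness $b$ labeled $i$, and discard everything deeper than $R$;
- if $x_i=0$, remove thickness $h$ from the top, or the whole pile if it is thinner.

Let $I_i$ be the interval of depths, possibly empty, that carries label $i$ at the end.

**Step 3. Determine the order.** For each layer, compute

$$f_z=\frac{1}{b\,\Gamma_N(R)}\sum_{i=1}^N\int_{I_i}\big[G_i(y)-G_{i-1}(y+b)\big]\,dy.\tag{2}$$

Order $d_{\min}+\int_{d_{\min}}^{d_{\max}}f_z\,dz$, where $d_{\min}$ and $d_{\max}$ are the extreme demands in the window.

The integral over $z$ involves at most $N-1$ distinct layers, and each $G_i$ is a step function with $O(N^2)$ steps. An order therefore takes polynomially many arithmetic operations in $N$. Lemma 3 shows that $0\le f_z\le1$, so the order lies within the range of the window.

For example, take $N=3$, $b=h$, and $R=2b$. Formula (2) gives:

| Layer | 000, 010, 100 | 001, 101 | 110 | 011, 111 |
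|---|---|---|---|---|
| $f_z$ | 0 | 3/5 | 4/5 | 1 |

The window $(900,600,750)$ leads to an order of 690. The rising window $(600,750,900)$ leads to 840.

### 3.1 Demand Shocks

Our first theorem compares PILE with any ordering plan, even one chosen in hindsight. All proofs are in the appendices.

**Theorem 1** *For any real demands $d_1,\dots,d_t$ and any plan $v_1,\dots,v_t$, the orders of* PILE *satisfy*

$$\sum_{j=1}^t\ell(q_j,d_j)\le\frac1{\Gamma_N(R)}\left(\sum_{j=1}^t\ell(v_j,d_j)+\frac R2\sum_{j=0}^{t}|v_{j+1}-v_j|\right),$$

*where $v_0=v_{t+1}=d_0$.*

Each shock is charged in proportion to its size, and neither the rule nor the bound uses a demand range. A larger capacity weakly improves the ratio and places more weight on shocks. The ratio has a closed form in two useful cases. Let

$$\mu_N=\max_i\binom Ni p^i(1-p)^{N-i},\qquad R_0=\max_{1\le i\le N}\min\{ib,\,(N+1-i)h\}.$$

**Lemma 1**

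*(a) If $R\ge R_0$, then $\Gamma_N(R)=1-\mu_N$.*

*(b) If $b=h$ and $R=\nu b$ for a positive integer $\nu$, then $1-\Gamma_N(R)$ is the probability that a Binomial$(N,1/2)$ variable is congruent to $\lfloor N/2\rfloor$ modulo $\nu+1$.*

### 3.2 All Attainable Guarantees

Now suppose that demands lie in a known range $[m,M]$, with $m<M$. Let $\mathsf{SSTOPT}_k$ be the least total regret of a plan with at most $k$ constant pieces. The guarantee of O'Neil et al. has the form

$$\sum_{j=1}^t\ell(q_j,d_j)\le\rho\,\mathsf{SSTOPT}_k+B\,k\,(M-m)+a\,t\,(M-m).\tag{3}$$

**Theorem 2** *Let $\rho,B>0$ and $a\ge0$. Some window rule of size $N$ satisfies (3) for all $t$, all $k$, and all demand sequences in $[m,M]$ if and only if*

$$\rho\,\Gamma_N\!\left(\frac{2B}{\rho}\right)+\frac a\kappa\ \ge\ 1.\tag{4}$$

*When (4) holds, a fixed weighted average of* PILE*'s order and the order $(bM+hm)/(b+h)$ satisfies (3). When also $a=0$,* PILE *alone does.*

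The fixed order in this theorem is the minimax regret order of Vairaktarakis (2000). For a benchmark without shocks, we obtain the following values.

**Corollary 1** *Compare window rules of size $N$ with the best fixed order in hindsight, for demands in $[m,M]$, allowing an additive term independent of $t$. The least attainable ratio of regrets is $1/(1-\mu_N)$. The least attainable excess regret per period is $\kappa\mu_N(M-m)$.*

### 3.3 Stationary Demand with Arbitrary Dependence

Consider a rule that does not depend on the period index. Its *stationary ratio* is the least $\rho$ such that

$$E\,\ell(q_j,d_j)\le\rho\,\min_v E\,\ell(v,d_j)$$

for every strictly stationary sequence $(d_j)_{j\in\mathbb Z}$ with finite mean. The minimum on the right is the cost of the critical fractile solution for the true marginal distribution.

**Theorem 3** *For $R\ge R_0$,* PILE *has stationary ratio $1/(1-\mu_N)$. No rule that observes only the demands at $N$ fixed lags has a smaller one. This holds whether or not the lags are consecutive, and even if the rule is randomized.*

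For fixed costs, Stirling's formula shows that the minimax relative excess cost is

$$\frac{\mu_N}{1-\mu_N}\sim\frac{1}{\sqrt{2\pi Np(1-p)}}\approx\frac{0.40}{\sqrt{Np(1-p)}} .$$

For i.i.d. demand, Besbes and Mouchtaki (2023) obtain the same asymptotic expression with a constant of about $0.17$ in place of $0.40$. Thus, for large windows, giving up independence entirely costs a factor of about 5.5 in the number of observations.

## 4 Comparison with Standard Rules

All figures in this section are evaluated from formulas. They describe worst-case guarantees, and we report no simulations.

### 4.1 Rules Compared

O'Neil et al. test exponential smoothing (EXP), the window mean (MEAN), and two rules based on the window's mean and standard deviation (FRACT and SCARF). The last three are *symmetric*: permuting the window does not change the order. So is the sample quantile.

**Theorem 4**

*(a) Every fixed average of past demands, with nonnegative weights summing to one, has stationary ratio $(b+h)/\min\{b,h\}$.*

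*(b) Ordering the $i$-th largest of the last $N$ demands has stationary ratio $1+\max\{\eta,1/\eta\}\ge2$, where $\eta=h(N+1-i)/(bi)$.*

*(c) For fixed $b$ and $h$, every symmetric window rule has stationary ratio at least $4/3-o(1)$ as $N\to\infty$.*

Part (c) is a quantitative newsvendor version of the obstruction found by Schneider and Vodrahalli (2024).

### 4.2 Results

We use $r=40$, $c=20$, $c_u=0$, and $N=9$, as O'Neil et al. do.

**Effect of capacity.** Table 1 takes $s=0$, the case for which their bound is stated. The WMNS row evaluates that bound at their experimental parameters: 64 experts, $\beta=0.1$, and $\delta=0.5$. Other parameters can lower its ratio at the expense of its shock charge.

| Rule | $\rho$ | $B$ | $a$ |
|---|---|---|---|
| WMNS | 5.117 | 318.0 | 0.80 |
| PILE, $R=20$ | 2.000 | 20.0 | 0 |
| PILE, $R=40$ | 1.501 | 30.0 | 0 |
| PILE, $R=60$ | 1.362 | 40.9 | 0 |
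| PILE, $R=100$ | 1.326 | 66.3 | 0 |

Table 1: Constants in guarantee (3).

**Effect of salvage value.** Table 2 gives stationary ratios. A high salvage value hurts all three rules, and it hurts averaging the most.

| Rule | $s=0$ | $s=11$ | $s=16$ | $s=18.5$ |
|---|---|---|---|---|
| MEAN or EXP | 2.00 | 3.22 | 6.00 | 14.33 |
| Best order statistic | 2.00 | 2.05 | 2.25 | 2.48 |
| PILE, $R=R_0$ | 1.33 | 1.37 | 1.54 | 2.09 |

Table 2: Exact stationary ratios, rounded.

## 5 Concluding Remarks

A moving window is enough for a strong guarantee against demand shocks, and condition (4) states exactly how strong. The same rule is minimax for stationary demand with arbitrary dependence. To approach the critical fractile cost in that setting, a window rule must use the sequence of the demands as well as their values.

Several questions remain. First, we assume that lost sales are observed, and censoring would hide some layers of the window. Second, our ratios concern mismatch cost in the worst case, so the performance of PILE on typical data needs separate study. Third, a budget shared among several products would couple the layers, and our argument does not cover that case.

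## A Proof of Theorem 1

Write $\Gamma=\Gamma_N(R)$. We first treat a binary sequence $x_1,x_2,\dots$. Let $W_0=0$, and let $W_j-W_{j-1}$ equal $b$ if $x_j=1$ and $-h$ if $x_j=0$.

A *ticket* is a pair $(i,y)$ with $x_i=1$ and $y\in(0,b]$. The *mass* of a set of tickets is its Lebesgue measure in $y$, summed over $i$. At time $j\ge i$, the ticket has *age* $j-i$ and *depth* $y+W_j-W_i$. It is *live* at time $j$ if its depths at times $i,\dots,j$ all lie in $(0,R]$. It is *redeemed* at time $j$ if it is live at time $j-1$ and its depth at time $j$ is at most zero.

By induction, the tickets live at time $j$ fill an interval of depths $(0,Y_j]$, with one ticket at each depth and with age nondecreasing in depth. Indeed, a one shifts all depths by $b$, fills $(0,b]$ with new tickets, and cuts the pile at $R$. A zero shifts all depths by $-h$ and cuts the pile at zero. Hence $Y_0=0$ and

$$Y_j=\begin{cases}\min\{R,\,Y_{j-1}+b\},&x_j=1,\\ \max\{0,\,Y_{j-1}-h\},&x_j=0.\end{cases}$$

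The mass redeemed at time $j$ is zero in the first case and $\min\{h,Y_{j-1}\}$ in the second.

Let $\mathrm{OPT}_R(x_1,\dots,x_t)$ be the least cost of a $\{0,1\}$-valued plan that pays its regret plus $R$ for each change from 1 to 0.

**Lemma 2** *For $0<R\le\infty$, $\mathrm{OPT}_R(x_1,\dots,x_t)$ equals the mass redeemed by time $t$.*

*Proof.* Let $F_j(v)$ be the least cost through period $j$, including a final move to position $v\in\{0,1\}$. Then $F_0(0)=F_0(1)=0$ and

$$F_j(1)=\min\{F_{j-1}(1)+\ell(1,x_j),\ F_{j-1}(0)+\ell(0,x_j)\},$$

$$F_j(0)=\min\{F_{j-1}(1)+\ell(1,x_j)+R,\ F_{j-1}(0)+\ell(0,x_j)\}.$$

Suppose that $F_{j-1}(0)-F_{j-1}(1)=Y_{j-1}$. If $x_j=1$, then $F(1)$ is unchanged and the difference becomes $\min\{R,Y_{j-1}+b\}$. If $x_j=0$, then $F(0)$ is unchanged and $F(1)$ grows by $\min\{h,Y_{j-1}\}$. In both cases the difference becomes $Y_j$, and $F(1)$ grows by the mass redeemed. Moving to 1 is free, so $\mathrm{OPT}_R=F_t(1)$. ∎

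Call a ticket *young* if it is live and has age at most $N-1$. The young tickets at time $j$ depend only on the last $N$ bits, and they form exactly the pile of Step 2. Their label there is $\tau=N-\text{age}$. They fill an interval of depths $(0,Y']$, on which the label $\tau(y)$ is nonincreasing. Define

$$\Phi_j=\int_0^{Y'}G_{\tau(y)}(y)\,dy ,$$

and let $J_j$ be the mass redeemed at time $j$ at an age of at most $N$.

**Lemma 3** *Let $f$ be the value of (2) for the $N$ bits ending at time $j$. Then $0\le f\le1$ and*

$$\Gamma\,\ell(f,x_{j+1})=J_{j+1}+\Phi_{j+1}-\Phi_j.\tag{5}$$

*Moreover, $f=0$ if all $N$ bits are zero, and $f=1$ if all are one.*

*Proof.* Put

$$g=b\Gamma f=\int_0^{Y'}\big[G_{\tau(y)}(y)-G_{\tau(y)-1}(y+b)\big]\,dy .$$

The probability $G_\tau(y)$ is nondecreasing in $\tau$. It is nonincreasing in $y$, as one sees by giving two gamblers the same outcomes. Hence $g\ge0$.

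For the upper bound, let $e(y)=G_{\tau(y)}(y)$ on $(0,Y']$ and $e(y)=0$ for $y>Y'$. Tickets issued in the same period differ in depth by less than $b$. So for $y\in(0,Y']$, a young ticket at depth $y+b$ has label at most $\tau(y)-1$. Whether or not such a ticket exists, $e(y+b)\le G_{\tau(y)-1}(y+b)$. Therefore

$$g\le\int_0^{Y'}\big[e(y)-e(y+b)\big]\,dy=\int_0^b e(y)\,dy\le\int_0^bG_N(y)\,dy=b\Gamma .$$

To prove (5), consider a young ticket with label $\tau$ that moves to depth $y'$. It contributes $G_{\tau-1}(y')$ to $J_{j+1}+\Phi_{j+1}$. The boundary values of $G$ make this correct also when the ticket is redeemed, is discarded, or ceases to be young.

If $x_{j+1}=1$, the new tickets contribute a further $b\Gamma$. The right side of (5) is then $b\Gamma-g=\Gamma b(1-f)$.

If $x_{j+1}=0$, equation (1) and $p/(1-p)=h/b$ give

$$G_{\tau-1}(y-h)-G_\tau(y)=\frac hb\big[G_\tau(y)-G_{\tau-1}(y+b)\big].$$

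The right side of (5) is then $hg/b=\Gamma hf$. Since $0\le f\le1$, both cases give (5).

A window of zeros has no young tickets, so $f=0$. If a window of ones is followed by a one, then $\Phi$ is unchanged and nothing is redeemed, so (5) forces $f=1$. ∎

Now take real demands. Pad both the demands and the plan with $N$ copies of $d_0$ at each end. Fix a level $z$, and let $x_j=\mathbf 1\{d_j>z\}$, with tickets issued from the first padded period. Let $f_{j,z}$ be the value of (2) used in period $j$.

Sum (5) over periods $1,\dots,t+N$. The first and last windows agree, so the $\Phi$ terms cancel. By Lemma 2, the sum of the $J$ terms is at most the cost of the binary plan $\mathbf 1\{v_j>z\}$, which has no regret in the padded periods. Dropping our own nonnegative regret after period $t$ gives

$$\Gamma\sum_{j=1}^t\ell(f_{j,z},x_j)\le\sum_{j=1}^t\ell(\mathbf 1\{v_j>z\},x_j)+R\sum_{j=0}^t\mathbf 1\{v_j>z\ge v_{j+1}\}.\tag{6}$$

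Integrated over $z\in\mathbb R$, the right side becomes $\sum_j\ell(v_j,d_j)+R\sum_j(v_j-v_{j+1})^+$. The last sum is half the total movement of the plan, because $v_0=v_{t+1}$.

For the left side, the final statement of Lemma 3 gives

$$q_j-d_j=\int_{\mathbb R}\big(f_{j,z}-\mathbf 1\{d_j>z\}\big)\,dz .$$

The regret is the maximum of two linear functions of $q-d$. Hence $\ell(q_j,d_j)\le\int\ell(f_{j,z},\mathbf 1\{d_j>z\})\,dz$, and integrating (6) proves the theorem. ∎

## B Proof of Theorem 2

**Sufficiency.** Run PILE with $R=2B/\rho$ and $d_0=(m+M)/2$. An optimal plan with $k$ pieces stays in $[m,M]$, so its movement in Theorem 1 is at most $k(M-m)$. The regret of PILE is therefore at most

$$\frac{\rho\,\mathsf{SSTOPT}_k+Bk(M-m)}{\rho\,\Gamma}.$$

This proves (3) if $\rho\Gamma\ge1$. Otherwise, put weight $\rho\Gamma$ on PILE's order and the remaining weight on $(bM+hm)/(b+h)$. The latter order has regret at most $\kappa(M-m)$ in every period. Since $\ell$ is convex in $q$, and (4) says that $(1-\rho\Gamma)\kappa\le a$, we again obtain (3).

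**Necessity.** Draw $x_1,\dots,x_{N+1}$ independently, each equal to one with probability $p$, and repeat them periodically. Any $N+1$ consecutive bits are then independent.

**Lemma 4** *For this sequence and $0<R\le\infty$,*

$$(t-N)\,\kappa\,\Gamma_N(R)\le E\,\mathrm{OPT}_R(x_1,\dots,x_t)\le t\,\kappa\,\Gamma_N(R).$$

*Proof.* We first show that no ticket $(i,y)$ is redeemed at an age above $N$. Let $D=W_{N+1}$. Since $x_{i+N+1}=x_i=1$, the ticket's depth at age $N$ is $y+D-b$.

If $D\le0$, this depth is at most zero, so the ticket is not live at age $N$. If $D>0$, its depth grows by $D$ every $N+1$ periods. A ticket that is live at age $N$ has positive depth at ages $0,\dots,N$, and so it has positive depth forever. This proves the claim.

Given $x_i=1$, the next $N$ bits are independent plays of the gambler's game. The expected mass issued in period $i$ and ever redeemed is therefore $p\int_0^bG_N(y)\,dy=\kappa\Gamma_N(R)$. For $i\le t-N$, all of that mass is redeemed by time $t$. Lemma 2 gives both bounds. ∎

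Let $d_j=m+(M-m)x_j$. The order of any window rule in period $j$ is independent of $d_j$. For every real $q$,

$$E\,\ell(q,d_j)\ge pb(M-q)+(1-p)h(q-m)=\kappa(M-m).\tag{7}$$

Set $R=2B/\rho$. For each realization, take a plan attaining $\mathrm{OPT}_R$. If it changes from 1 to 0 exactly $n$ times, it has at most $2n+2$ pieces. Applying (3) with $k=2n+2$ bounds the rule's regret by

$$(M-m)\,(\rho\,\mathrm{OPT}_R+2B+at).$$

Take expectations and use (7) and Lemma 4 to get $\kappa t\le\rho\kappa\Gamma_N(R)\,t+2B+at$. Dividing by $\kappa t$ and letting $t\to\infty$ gives (4). ∎

## C Proofs of Lemma 1 and Corollary 1

**Lemma 1(a).** Suppose a gambler starts in $(0,b]$ and is ruined within $N$ plays. At any earlier moment, after $i$ wins, the capital is at most $(i+1)b$. It is also at most $(N-i)h$, since at most $N-i$ plays remain in which to lose it. The capital thus never exceeds $R_0$, and $\Gamma_N(R)=\Gamma_N(\infty)$ for $R\ge R_0$.

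Let $T=N+1$, and let $S$ be the number of ones in one period of the sequence in Appendix B. When $R=\infty$, a plan of finite cost changes at most once. Hence $\mathrm{OPT}_\infty=(t/T)\min\{bS,h(T-S)\}+O(1)$, and Lemma 4 gives

$$T\kappa\,\Gamma_N(\infty)=E\min\{bS,h(T-S)\}=T\kappa-(b+h)\,E(S-pT)^+ .$$

Let $P_i$ denote the Binomial$(N,p)$ probabilities, with $P_{-1}=P_{N+1}=0$. We have $i\Pr(S=i)=TpP_{i-1}$ and $\Pr(S=i)=pP_{i-1}+(1-p)P_i$. Therefore

$$(i-pT)\Pr(S=i)=Tp(1-p)(P_{i-1}-P_i).$$

Summing over $i>pT$ gives de Moivre's identity $E(S-pT)^+=Tp(1-p)P_{\lfloor pT\rfloor}$. The index $\lfloor pT\rfloor$ is a mode of Binomial$(N,p)$, and $(b+h)p(1-p)=\kappa$. Thus

$$\frac1T\,E\min\{bS,h(T-S)\}=\kappa(1-\mu_N),\tag{8}$$

which proves (a).

**Lemma 1(b).** Here $\Gamma_N(R)$ is the probability that a simple symmetric random walk started at 1 reaches 0 before $\nu+1$, and does so within $N$ steps. Put $\theta_i=\pi i/(\nu+1)$. The walk reaches $\nu+1$ first with probability $1/(\nu+1)$. It is absorbed at 0 at step $n$ with probability $(\nu+1)^{-1}\sum_{i=1}^{\nu}\cos^{n-1}\theta_i\,\sin^2\theta_i$ (Feller 1968, Section XIV.5). Summing over $n>N$,

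$$1-\Gamma_N(R)=\frac1{\nu+1}\Big[1+\sum_{i=1}^\nu(1+\cos\theta_i)\cos^N\theta_i\Big].$$

By Fourier inversion modulo $2(\nu+1)$, this is the probability that a sum of $N$ independent fair signs is congruent to 0 or 1. Writing that sum as $N-2K$, with $K$ binomial, proves (b). ∎

**Corollary 1.** The upper bounds follow from Theorem 2 and Lemma 1(a), with $k=1$ and $B=\rho R_0/2$. Use $(\rho,a)=(1/(1-\mu_N),0)$ for the ratio and $(\rho,a)=(1,\kappa\mu_N)$ for the excess regret.

For the lower bounds, use the demands of Appendix B. By (7), every window rule has expected regret at least $t\kappa(M-m)$. By (8), the best fixed order in hindsight has expected regret $t\kappa(1-\mu_N)(M-m)+O(1)$. ∎

## D Proof of Theorem 3

Apply Theorem 1 with a constant plan $v$, take expectations, and drop the first $N$ terms on the left. The remaining terms are equal by stationarity, so

$$(t-N)\,E\,\ell(q_{N+1},d_{N+1})\le\frac{t\,E\,\ell(v,d_1)+R\,|v-d_0|}{1-\mu_N}.$$

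Letting $t\to\infty$ gives the upper bound.

For the lower bound, fix positive lags $\lambda_1,\dots,\lambda_N$. Color the positive integers in order, giving $j$ the least color not used at $j-\lambda_1,\dots,j-\lambda_N$. This uses at most $N+1$ colors. Each color is determined by a bounded number of preceding ones, so the coloring is eventually periodic. Extend its periodic part to $\mathbb Z$, and shift it uniformly at random over one period. Let $w_1,\dots,w_{N+1}$ be the frequencies of the colors.

For $\xi\in\{0,1\}^{N+1}$, give each period of color $i$ the demand $\xi_i$. For fixed $\xi$, this is a stationary sequence with mean $Z=\sum_i w_i\xi_i$. Its best fixed order has expected regret $\min\{bZ,h(1-Z)\}$.

Now draw the $\xi_i$ independently with mean $p$. No period shares a color with any of its lags, so each demand is independent of the demands the rule observes. By (7), a rule with stationary ratio $\rho$ must satisfy

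$$\kappa\le\rho\,E\min\{bZ,h(1-Z)\}.$$

The expectation is a concave symmetric function of $w$, so it is largest at equal frequencies. By (8), it is at most $\kappa(1-\mu_N)$. ∎

## E Proof of Theorem 4

Periodic sequences below are made stationary by a uniform random shift.

**(a)** The order $q$ and the demand $d$ have equal means, so $E\ell(q,d)=\frac{b+h}2E|q-d|$. For any $v$, the triangle inequality and stationarity give

$$E|q-d|\le2E|d-v|\le\frac{2\,E\ell(v,d)}{\min\{b,h\}} .$$

This proves the upper bound. For i.i.d. binary demand with mean $\epsilon$, the rule costs $(b+h)\epsilon(1-\epsilon)$, while the best fixed order costs $\min\{b\epsilon,h(1-\epsilon)\}$. Letting $\epsilon$ tend to 0 or 1 proves the lower bound.

**(b)** Let $T=N+1$. On a binary sequence of period $T$ with $i$ ones per period, the rule is wrong in every period. Its ratio there is

$$\frac{bi+h(T-i)}{\min\{bi,\,h(T-i)\}}=1+\max\{\eta,1/\eta\}.$$

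Order statistics commute with forming layers, so it suffices to prove the upper bound for a stationary binary sequence $x$ and then integrate over levels. We use the maximal ergodic theorem (Garsia 1965): if $X$ is stationary and integrable, and $A$ is the event that $X_0+\dots+X_{-n}>0$ for some $0\le n\le N$, then $E[X_0\mathbf 1_A]\ge0$.

Take $X_j=x_j-\gamma$ with $0<\gamma<i/T$. If the rule orders 1 in period 0, then $A$ occurs. Hence

$$\gamma\Pr(q_0=1,x_0=0)\le(1-\gamma)\Pr(x_0=1).$$

Letting $\gamma\uparrow i/T$ bounds the expected overage cost by $\eta\,b\Pr(x_0=1)$. The expected underage cost is at most $b\Pr(x_0=1)$. The rule thus costs at most $1+\eta$ times as much as always ordering 0.

The rule orders 0 exactly when the window has at least $T-i$ zeros. Exchanging zeros and ones shows that it also costs at most $1+1/\eta$ times as much as always ordering 1.

**(c)** By exchanging zeros and ones, we may assume $b\ge h$. On binary demand, clipping orders to $[0,1]$ cannot increase regret. Let $f(n)$ be the expected clipped order when the window contains $n$ ones, and let $\rho$ be the stationary ratio. Choose $1\le i<N$ with $\zeta=h(N-i)/(bi)>1$.

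On a sequence of period $N$ with $i$ ones per period, the window always contains $i$ ones. Comparing with the order 0 gives

$$bi\,(1-f(i))+h(N-i)f(i)\le\rho\,bi .$$

Hence $f(i)\le(\rho-1)/(\zeta-1)$.

Next, repeat a block of $N-i$ zeros followed by $N+1$ ones. Each window count $i+1,\dots,N$ precedes exactly one zero and one one, and that pair of periods costs at least $h$. The count $i$ precedes $i+1$ ones. Comparing with the order 1 gives

$$h(N-i)+b(i+1)(1-f(i))\le\rho\,h(N-i).$$

Hence $1-f(i)\le(\rho-1)\zeta$.

Adding the two bounds yields $1\le(\rho-1)\big(\zeta+1/(\zeta-1)\big)$. As $N\to\infty$, we can choose $i$ so that $\zeta\to2$, which gives $\rho\ge4/3-o(1)$. ∎
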